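\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Threshold Multi-party Differential Privacy with Personal Outputs via a Two-Layer Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative applications such as recommendation, each party wants a result of its own, and at most $t$ parties are expected to pool what they receive. Threshold personalized multi-party differential privacy (TPMDP) is defined for this situation, but its mechanisms have been optimized only when all recipients obtain the same result. We determine what the threshold is worth when the results are arbitrary linear functions of the data. Under Gaussian differential privacy, we show that the least mean squared error of any mechanism is the value of a semidefinite program with exponentially many constraints. Our main theorem replaces every mechanism by one public Gaussian release plus one independent Gaussian correction per party, at a loss of a factor $2-1/t$. This holds for all workloads, personalized budgets and personalized thresholds, and the replacement is computable in polynomial time. The factor is tight for mechanisms of this form, and under the Small-Set Expansion Hypothesis it is NP-hard to approximate the optimum within any constant below $2$. For $(\epsilon,\delta)$-privacy on large databases, the same mechanism is optimal within a factor $\mathcal{O}(\log(1/\delta))$. With one query per party, the optimal error has a closed form in terms of the approximate $\gamma_2$ norm. For databases of bounded size, we also find the optimal error of every query class of infinite Littlestone dimension up to constants.
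\end{abstract}

\begin{IEEEkeywords}
Differential privacy, secure multi-party computation, bounded collusion, personalized privacy, factorization norms.
\end{IEEEkeywords}

\section{Introduction}

Parties who compute on their joint data often want different things from it. A shop, a bank and a video website that build a recommender together each need predictions for their own clients. Secure multi-party computation (MPC) can deliver each result to its recipient alone. The remaining threat is that several recipients compare their results, and differential privacy (DP) must hold against such groups.

Liu et al.~\cite{liu} formalized this requirement as TPMDP, building on~\cite{bno}. Party $i$ receives an output $f_i(x)$, and each party has its own privacy budget against every group of at most $t$ others. They optimize a Gaussian mechanism in the case where every $f_i$ is either one common function or empty, and they handle general outputs by composition. With a common output, one recipient already sees everything that is released, so the threshold affects only the cost of generating the noise. With personal outputs, the threshold limits how much of the release an adversary sees. We ask how much accuracy this gains, and which mechanism obtains it.

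There are two obvious mechanisms. The first perturbs the outputs independently, which costs a factor $\sqrt t$ in standard deviation and ignores the relations among the queries. The second makes the whole output vector private with a factorization mechanism~\cite{li,ntz,enu}, which ignores the threshold. Many other mechanisms are possible. As in secret sharing, the noises may be correlated so that every $t$ outputs are safe while $t+1$ outputs reveal the data.

Our main result (Theorem~\ref{thm:main}) is that such correlations gain less than a factor $2$. Split the workload as $W=B+E$, publish $Bx$ with correlated Gaussian noise, and give each party its part of $Ex$ with independent Gaussian noise. Under Gaussian DP, the best split has mean squared error at most $2-1/t$ times that of \emph{any} mechanism, including biased and nonlinear ones. Each party may ask any number of queries and choose its own budget and threshold. The best split is found by a semidefinite program (SDP) of polynomial size, although there are exponentially many adversarial groups.

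The constant $2$ is also the computational limit. The linear program of~\cite{liu} can be solved exactly in linear time. With personal outputs, we show that approximating the optimum within any constant below $e/(e-1)$ is NP-hard, and that under the Small-Set Expansion Hypothesis the same holds for any constant below $2$ (Theorem~\ref{thm:hard}).

When each party asks one query, the optimal standard deviation is within a factor $2$ of
\[
\min_B\ \gamma_2(B)+\sqrt t\,\|W-B\|_\infty .
\]
This can be constant when both obvious mechanisms have error $\Omega(\sqrt t)$. The formula cannot be derived by fixing one adversarial group and applying a known lower bound to it. For example, any $t$ prefix sums can be published with error $\mathcal{O}(\log t)$, whereas serving sufficiently many prefix sums against an unknown group of size $t$ requires error $\Omega(\sqrt t)$.

These lower bounds use databases with many records. We complement them with a tight bound for any given number of records (Theorem~\ref{thm:little}): every class of counting queries with infinite Littlestone dimension is as hard as the class of all counting queries.

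\section{Preliminaries}

\subsection{DP and Gaussian Noise}

Two random variables $Y,Y'$ are \emph{$(\epsilon,\delta)$-close} if $\Pr[Y\in S]\le e^\epsilon\Pr[Y'\in S]+\delta$ for every event $S$, and likewise with $Y$ and $Y'$ exchanged. Adding the inequality for $S$ to the exchanged inequality for its complement bounds the total variation distance:
\begin{equation}\label{eq:tv}
\mathrm{TV}(Y,Y')\le \frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le \frac\epsilon2+\delta .
\end{equation}
The two ends of a chain of $k$ such pairs are $(k\epsilon,ke^{k\epsilon}\delta)$-close.

For $\delta>0$, let $\sigma_{\epsilon,\delta}$ be the least $\sigma$ for which $\N(0,\sigma^2)$ and $\N(1,\sigma^2)$ are $(\epsilon,\delta)$-close~\cite{bw}. For $\epsilon\le1$ we have $\sigma_{\epsilon,\delta}^2\le 2\ln(1.25/\delta)/\epsilon^2$~\cite{dr}.

\subsection{The Factorization Norm}

For a matrix $B$, the norm $\gamma_2(B)$ is the least $g$ such that $B=FG$, where the rows of $F$ have Euclidean norm at most $g$ and the columns of $G$ have norm at most $1$. We use three standard facts. The norm $\gamma_2$ dominates the absolute value of every entry. It is submultiplicative under entrywise products. The trace norm of an $m\times m$ matrix $B$ is at most $m\gamma_2(B)$.

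We write $J$ for the all-ones matrix. A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows, and one exists for every order that is a power of two.

\section{Problem Formulation}

\subsection{Computation and Threat Model}

There are $n\ge2$ semi-honest parties. The data form a vector $x$ with $N$ coordinates, for example the concatenation of the parties' histograms. Coordinate $c$ belongs to a party $o(c)$, who chooses for it a privacy budget and an integer threshold $t_c\ge1$. It must be protected against the groups in
\[
\mathcal{A}_c=\{A\subset[n]\setminus\{o(c)\} : |A|\le t_c\}.
\]
We put $t=\max_c t_c$.

Party $i$ wants $W_ix\in\R^{d_i}$. It is \emph{active} if $d_i>0$ and \emph{inactive} if $d_i=0$. The matrices $W_i$ are stacked into the workload $W\in\R^{d\times N}$, whose columns are denoted by $w_c$. For a vector $v\in\R^d$ or a matrix $\Sigma\in\R^{d\times d}$, we write $v_A$ and $\Sigma_A$ for the subvector and principal submatrix on the output coordinates of the parties in $A$. For one party we write $v_i$ and $\Sigma_i$.

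A \emph{mechanism} is any randomized map $x\mapsto M(x)\in\R^d$, and party $i$ receives $M_i(x)$. Outputs are computed from views, so a lower bound for mechanisms applies to every protocol with private views. As in~\cite{liu}, we disregard the finite precision of the noise.

\subsection{Definitions of Privacy and Error}

Let $\one_c$ be the $c$-th standard basis vector.

\begin{definition}[$(\epsilon,\delta)$-TPMDP]\label{def:dp}
A mechanism on $\{0,\dots,K\}^N$ satisfies $(\epsilon,\delta)$-TPMDP with budgets $(\epsilon_c,\delta_c)_c$ if $M_A(x)$ and $M_A(x+\one_c)$ are $(\epsilon_c,\delta_c)$-close for all $c$, all $A\in\mathcal{A}_c$, and all $x$ with $x_c<K$.
\end{definition}

\begin{definition}[Gaussian TPMDP]\label{def:g}
A mechanism on $\R^N$ satisfies Gaussian TPMDP with positive parameters $\sigma=(\sigma_c)_c$ if the following holds for all $c$, $A\in\mathcal{A}_c$, $x\in\R^N$ and $s\in\R$. There is a randomized map that sends $\N(0,\sigma_c^2)$ to the law of $M_A(x)$ and sends $\N(s,\sigma_c^2)$ to the law of $M_A(x+s\one_c)$.
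\end{definition}

Definition~\ref{def:g} is Gaussian DP~\cite{drs} with parameter $|s|/\sigma_c$ for a change of size $s$. It constrains the privacy guarantee and places no restriction on the form of $M$. With $\sigma_c=\sigma_{\epsilon_c,\delta_c}$ it implies Definition~\ref{def:dp}.

\begin{definition}[Error]
Let $\mathcal{L}$ be a finite set of positive semidefinite $d\times d$ matrices whose sum is positive definite. Each is block diagonal with one block per party. Define
\begin{align*}
\err(M)&=\sup_x\max_{L\in\mathcal{L}}\Ex\,(M(x)-Wx)^\top L\,(M(x)-Wx),\\
\ell(\Sigma)&=\max_{L\in\mathcal{L}}\tr(L\Sigma).
\end{align*}
\end{definition}

The choice $\mathcal{L}=\{I\}$ gives the total mean squared error. The coordinate projections give the largest mean squared error of any one query, which we call the \emph{maximum error}. Weighted blocks express personal accuracy targets.

\textbf{Comparison with existing works:} With one bit per party and equal thresholds, Definition~\ref{def:dp} is the requirement of~\cite{liu} applied to the outputs. The case $t_c\equiv n-1$ is joint DP~\cite{kpru}, and the case $t_c\equiv1$ is marginal DP~\cite{kmrr}.

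Linear workloads also cover output perturbation for an arbitrary function $f=(f_1,\dots,f_n)$ on a finite domain. Take as columns owned by $j$ all differences $f(x)-f(x')$, where $x$ and $x'$ differ only in the input of party $j$. For data-independent noise $Z$ with any joint law, $f(x)+Z$ is private against such changes exactly when $Wx+Z$ satisfies Definition~\ref{def:dp} for every $K$.

\section{Two-Layer Gaussian Mechanism}\label{sec:mech}

\subsection{Algorithmic Description}

Alg.~\ref{alg} uses a split $W=B+E$, a covariance $C\in\R^{d\times d}$ for the public layer, and a covariance $D_i\in\R^{d_i\times d_i}$ for each party. Let $D$ be the block diagonal matrix with blocks $D_i$, and let $E_i$ consist of the rows of $E$ that belong to party $i$.

\begin{algorithm}
\caption{Two-layer Gaussian mechanism}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x$ and public parameters $B,E,C,D$
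\STATE Sample independent $Z_0\sim\N(0,C)$ and $Z_i\sim\N(0,D_i)$
\STATE Publish $P=Bx+Z_0$
\STATE Reveal $R_i=E_ix+Z_i$ to party $i$ only
\STATE Party $i$ outputs $P_i+R_i$
\end{algorithmic}
\end{algorithm}

General MPC evaluates Alg.~\ref{alg} with the noise sampled inside the protocol. This is statistically private for $t<n/2$, and computationally private for all $t<n$ given oblivious transfer~\cite{gol}. Alternatively, as in~\cite{liu}, every party can contribute noise, here with a $1/(n-t)$ fraction of each covariance. Only secure additions are then needed, and the error is multiplied by $n/(n-t)$.

\subsection{Privacy Analysis and the Exact Benchmark}\label{sec:priv}

Let $b_c$ and $e_c=w_c-b_c$ be the columns of $B$ and $E$. Coordinate $c$ spends a fraction $\alpha_c$ of its budget $\sigma_c^{-2}$ on the public layer and divides the rest among $t_c$ recipients. This leads to the program
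\begin{equation}\label{eq:two}
\begin{aligned}
&v_2(\sigma)=\min_{B,C,D,\alpha}\ \ell(C+D)\quad\text{such that, for all }c,\\
&0\le\alpha_c\le1,\qquad
\begin{pmatrix}\alpha_c/\sigma_c^2& b_c^\top\\ b_c& C\end{pmatrix}\succeq0,\\
&\begin{pmatrix}(1-\alpha_c)/(t_c\sigma_c^2)& e_{c,i}^\top\\ e_{c,i}& D_i\end{pmatrix}\succeq0\quad\text{for }i\ne o(c),
\end{aligned}
\end{equation}
where $D\succeq0$. It has at most $nN+1$ matrix inequalities, each of order at most $d+1$. It is strictly feasible and has bounded sublevel sets, so standard SDP methods solve it to any prescribed accuracy in polynomial time.

\begin{theorem}\label{thm:priv}
For every feasible point of Eq.~\eqref{eq:two}, Alg.~\ref{alg} satisfies Gaussian TPMDP and has error $\ell(C+D)$. The guarantee holds for the whole observation $(P,(R_i)_{i\in A})$ of a group $A$.
\end{theorem}

We compare this mechanism with the following benchmark, which has one constraint for each coordinate and each group:
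\begin{equation}\label{eq:exact}
\begin{aligned}
&v^*(\sigma)=\min_{\Sigma\succeq0}\ \ell(\Sigma)\quad\text{such that}\\
&\Sigma_A\succeq\sigma_c^2\,w_{c,A}w_{c,A}^\top\quad\text{for all }c\text{ and }A\in\mathcal{A}_c .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:exact}
The following hold for every workload.
\begin{enumerate}
\item The least error of any Gaussian TPMDP mechanism equals $v^*(\sigma)$.
\item Suppose that $0<\epsilon_c+2\delta_c\le1$ for all $c$, and let $k_c=\min\{K,\lfloor1/(\epsilon_c+2\delta_c)\rfloor\}$. Every $(\epsilon,\delta)$-TPMDP mechanism has error at least $v^*((k_c)_c)/8$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:priv}.

\subsection{Near-Optimality among All Mechanisms}\label{sec:opt}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be feasible for Eq.~\eqref{eq:exact}. Then Eq.~\eqref{eq:two} has a feasible point with
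\[
C=(1-1/t)\,\Sigma,\qquad D_i=\Sigma_i\quad(i\in[n]).
\]
Consequently, for all workloads, budgets, thresholds and error measures,
\[
v^*(\sigma)\le v_2(\sigma)\le(2-1/t)\,v^*(\sigma).
\]
For every $t\ge1$, the constant $2-1/t$ is the best possible.
\end{theorem}

The proof samples the adversarial group at random. A linear test on all $n$ outputs has an unbiased estimate that reads only $t$ of them. Privacy applies to this estimate, and its extra variance involves only the diagonal blocks of $\Sigma$. Duality turns the resulting inequality into the split $w_c=b_c+e_c$.

Suppose now that $0<\delta_c\le\epsilon_c\le1/3$ and $K\ge1/\epsilon_c$ for all $c$. Then $k_c\ge1/(6\epsilon_c)$, so $\sigma_{\epsilon_c,\delta_c}^2\le72\ln(1.25/\delta_c)\,k_c^2$. The function $v^*$ is monotone and homogeneous of degree two. Theorems~\ref{thm:priv}--\ref{thm:main} therefore show that Alg.~\ref{alg} is within a factor $\mathcal{O}(\max_c\log(1/\delta_c))$ of every $(\epsilon,\delta)$-TPMDP mechanism.

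An efficient algorithm might hope to beat the factor $2$ by using mechanisms of another form. To examine this, let $\Phi(A)$ be the fraction of the edges out of a vertex set $A$ of a regular graph whose other endpoint is not in $A$. The \emph{Small-Set Expansion Hypothesis}~\cite{rs} states that for every $\eta>0$ there is a $\mu>0$ for which it is NP-hard to distinguish the following two kinds of regular graphs on a vertex set $V$. In the first, some set of size $\mu|V|$ has $\Phi\le\eta$. In the second, all sets of that size have $\Phi\ge1-\eta$.

\begin{theorem}\label{thm:hard}
Consider the maximum error, with several queries per party and a common threshold $t$ that is part of the input. It is NP-hard to approximate $v^*$ within any constant factor below $e/(e-1)$. Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate $v^*$ within any constant factor below $2$.
\end{theorem}

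The proofs of Theorems~\ref{thm:main} and~\ref{thm:hard} are in Appendix~\ref{app:opt}.

\textbf{Comparison with existing works:} Factorization mechanisms are known to be nearly optimal when the entire output must be private~\cite{ntz,enu,nt}. Theorem~\ref{thm:exact} adapts the covariance method of~\cite{enu,nt} to groups of recipients. Those works have one constraint per column, so the questions answered by Theorems~\ref{thm:main} and~\ref{thm:hard} do not arise there. To our knowledge, no workload-by-workload characterization was known for intermediate thresholds.

\section{Evaluations on Query Workloads}\label{sec:eval}

In this section each active party asks one query, the data belong to inactive parties, and all budgets and thresholds are equal. The proofs are in Appendix~\ref{app:eval}.

\subsection{A Closed Form for the Error}

We use the maximum error and normalize $\sigma_c=1$. Let $\|\cdot\|_\infty$ denote the largest absolute entry, and put
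\[
\kappa_t(W)=\min_B\ \gamma_2(B)+\sqrt t\,\|W-B\|_\infty .
\]

\begin{corollary}\label{cor:kappa}
For every $W$ and $t$, we have $\kappa_t(W)/2\le\sqrt{v^*}\le\kappa_t(W)$.
\end{corollary}

\begin{corollary}\label{cor:ex}
The optimal standard deviation $\sqrt{v^*}$ behaves as follows.
\begin{enumerate}
\item Let $W=J+H/\sqrt t$, where $t\ge4$ and $H$ is a Hadamard matrix of order at least $t^2$. Then $\sqrt{v^*}\le2$. Independent Gaussian noise needs standard deviation at least $\sqrt t/2$, and every mechanism whose entire output is private needs at least $\sqrt t-1$.
\item For the $N\ge2$ prefix sums of $x$, it is $\Theta(\min\{\sqrt t,\log N\})$.
\item Fix $k\ge3$. Consider the finite workloads whose coordinates are points of $[0,1]^k$ and whose queries are $1$-Lipschitz in the $\ell_\infty$ metric with values in $[-1,1]$. Its supremum over these workloads is $\Theta(t^{1/2-1/k})$.
\end{enumerate}
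\end{corollary}

The first workload is a common signal with small personal variations. In the third, the error grows as $t^{1/6}$ for $k=3$, and it is unbounded if the entire output must be private.

For counting queries, the formula identifies the families on which the rate $\sqrt t$ can be improved.

\begin{corollary}\label{cor:bool}
Let $\mathcal{W}$ be a family of $0/1$ matrices, and let $\kappa(t)=\sup_{W\in\mathcal{W}}\kappa_t(W)$. Either $\sqrt t/3\le\kappa(t)\le\sqrt t$ for all $t$, or $\kappa(t)=\mathcal{O}(t^{1/2-\eta})$ for some $\eta>0$. The second case holds exactly when the matrices in $\mathcal{W}$ have uniformly bounded public-coin randomized communication complexity.
\end{corollary}

\subsection{A Bounded Number of Records}

When there are few records, nonlinear mechanisms can be much more accurate than additive noise~\cite{ntz}. Let $Q$ be a countable class of $0/1$ predicates on a countable universe. Each of $m$ inactive parties holds one record. Each active party asks how many records satisfy its predicate. We require any $t$ outputs to be jointly $(\epsilon,\delta)$-close whenever one record is replaced.

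For a finite subclass of $Q$ with one active party per predicate, take the infimum over such mechanisms of the expected absolute error of the worst query on the worst database. Let $e_Q$ be the supremum of this quantity over all finite subclasses.

\begin{theorem}\label{thm:little}
Let $Q$ have infinite Littlestone dimension. For $m,t\ge1$, $0<\epsilon\le1$ and $0\le\delta\le(100m)^{-2}$,
\[
e_Q=\Theta\Big(\min\Big\{m,\ \frac t\epsilon,\ \frac{\sqrt{t\ln(1/\delta)}}{\epsilon}\Big\}\Big),
\]
with absolute constants. The last term is infinite when $\delta=0$.
\end{theorem}

The three terms are attained by a constant answer, independent Laplace noise and independent Gaussian noise. In contrast, a fixed class of finite Littlestone dimension can be released publicly, with error $\alpha m$ on all queries with high probability, for some $m$ polynomial in $1/\alpha$, $1/\epsilon$ and $\log(1/\delta)$~\cite[Cor.~1.2]{ggkm}. The number of records needed is then independent of $t$.

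\section{Related Work}

\textbf{Privacy with several recipients.} Joint DP~\cite{kpru} and marginal DP~\cite{kmrr} are the two ends of the range studied here. Our public layer is a billboard in the sense of~\cite{hsu}. Systems for several analysts address the sharing and tracking of a privacy budget~\cite{pujol,zh}. Recent work treats releases at several privacy levels~\cite{wang} and the square-root growth of the privacy loss when accounts collude~\cite{burnat}. Analyst privacy~\cite{hru} hides the queries themselves, whereas our workload is public.

\textbf{Optimal mechanisms for linear queries.} The norm $\gamma_2$ governs public release on large databases~\cite{ntz,enu,nt}, and it can nearly be matched for online non-adaptive queries~\cite{ntu}. Edmonds, Nikolov and Ullman~\cite{enu} used the approximate $\gamma_2$ norm of Linial and Shraibman~\cite{ls} to characterize non-interactive local DP. There the remainder $W-B$ is discarded as bias. Here it is answered privately, and the collusion threshold sets its price.

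\textbf{Techniques.} The Gaussian estimate in Theorem~\ref{thm:exact} is a form of the van Trees inequality~\cite{gl}. The sampling step in Theorem~\ref{thm:main} is Maurey's empirical method~\cite{pisier}, applied to quadratic forms as in Oliveira's transfer principle~\cite{oli}. Natarajan and Wu~\cite{nw} used small-set expansion to show that restricted isometry is hard to certify. Theorem~\ref{thm:little} uses the Ramsey homogenization of Alon et al.~\cite{almm}, a random choice of scale as in Drucker~\cite{drucker}, and group privacy as in Steinke and Ullman~\cite{su}. The impossibility results for thresholds in~\cite{bnsv,almm} concern an adversary who sees the whole output.

\section{Conclusions}

For linear queries under Gaussian DP, one public release and independent personal corrections obtain the full benefit of a collusion threshold up to a factor $2-1/t$. Under the Small-Set Expansion Hypothesis and $\mathrm{P}\ne\mathrm{NP}$, no polynomial-time algorithm guarantees a constant below $2$. Our $(\epsilon,\delta)$ bounds for general workloads leave a factor $\log(1/\delta)$. We have not characterized individual workloads under pure DP or with few records, nor arbitrary mechanisms for nonlinear outputs.

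\appendices

\section{Proofs in Section~\ref{sec:priv}}\label{app:priv}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
The output is $Wx$ plus centered noise of covariance $C+D$, which gives the error.

For privacy, fix $c$, $x$ and $A\in\mathcal{A}_c$, and run the mechanism on $x+s\one_c$. Put $\lambda=\alpha_c/\sigma_c^2$. The first matrix inequality gives $b_c=0$ if $\lambda=0$, and $C\succeq b_cb_c^\top/\lambda$ otherwise. In the first case $P$ does not depend on $s$. In the second, it has the law of
\[
Bx+b_c\cdot\N(s,1/\lambda)+\N(0,C-b_cb_c^\top/\lambda)
\]
with independent summands. The same argument applies to each $R_i$ with $i\in A$, with precision $(1-\alpha_c)/(t_c\sigma_c^2)$ in place of $\lambda$.

The observation of $A$ can thus be generated from independent Gaussian observations of $s$ whose precisions sum to at most $1/\sigma_c^2$. If there are any, their precision-weighted mean is a sufficient statistic for $s$. It is Gaussian with mean $s$ and variance at least $\sigma_c^2$, so it can be generated from $\N(s,\sigma_c^2)$ by adding noise.
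\end{proof}

\begin{lemma}\label{lem:bayes}
Fix $c$, a group $A\in\mathcal{A}_c$, and all coordinates of $x$ other than $c$. Let $x_c=X$ be random, let $Y=M_A(x)$, and let $g$ be any measurable function.
\begin{enumerate}
\item Under Definition~\ref{def:g}, if $X\sim\N(0,\tau^2\sigma_c^2)$, then $\Ex(X-g(Y))^2\ge\sigma_c^2/(1+\tau^{-2})$.
\item Under Definition~\ref{def:dp}, if $X$ is uniform on $\{0,k_c\}$, then $\Ex(X-g(Y))^2\ge k_c^2/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_u$ be the law of $Y$ when $x_c=u$.

1) Let $\pi_s$ be the law of $(X+s,Y)$. Under $\pi_s$ the first component $u$ is $\N(s,\tau^2\sigma_c^2)$, and the second has conditional law $\nu_{u-s}$. Data processing gives $1+\chi^2(\nu_{u-s}\|\nu_u)\le e^{s^2/\sigma_c^2}$. Integrating over $u$ gives
\[
\chi^2(\pi_s\|\pi_0)\le \exp\big(s^2(1+\tau^{-2})/\sigma_c^2\big)-1 .
\]
We may assume that $T(u,y)=u-g(y)$ is square integrable under $\pi_0$. Its mean under $\pi_s$ exceeds its mean under $\pi_0$ by $s$. By Cauchy--Schwarz, $s^2\le\chi^2(\pi_s\|\pi_0)\,\Ex_{\pi_0}T^2$. Let $s\to0$.

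2) By Eq.~\eqref{eq:tv} and the triangle inequality, $\mathrm{TV}(\nu_0,\nu_{k_c})\le1/2$. Since $g^2+(g-k_c)^2\ge k_c^2/2$ pointwise, the expectation is at least $(k_c^2/4)(1-\mathrm{TV}(\nu_0,\nu_{k_c}))\ge k_c^2/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\Sigma$ be feasible for Eq.~\eqref{eq:exact}, and let $M(x)=Wx+\N(0,\Sigma)$. Then $M_A(x+s\one_c)$ has the law of
\[
(Wx)_A+w_{c,A}\,\N(s,\sigma_c^2)+\N(0,\Sigma_A-\sigma_c^2w_{c,A}w_{c,A}^\top).
\]
So $M$ satisfies Definition~\ref{def:g}, and its error is $\ell(\Sigma)$.

Conversely, let $M$ be private with finite error. Draw the coordinates of $X$ independently from the priors of Lemma~\ref{lem:bayes}, and let $\rho_c$ be the corresponding lower bound. Put $Z=M(X)-WX$ and $\Sigma=\Ex ZZ^\top$. This matrix is finite because the matrices in $\mathcal{L}$ have a positive definite sum, and $\ell(\Sigma)\le\err(M)$.

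Let $v$ be supported on the output coordinates of some $A\in\mathcal{A}_c$. If $\ip{v}{w_c}\ne0$, then $\ip vZ=\ip v{w_c}(g-X_c)$, where
\[
g=\frac{\ip v{M(X)}-\sum_{c'\ne c}\ip v{w_{c'}}X_{c'}}{\ip v{w_c}} .
\]
Given the other coordinates of $X$, this is a function of $M_A(X)$. Lemma~\ref{lem:bayes} yields $v^\top\Sigma v\ge\rho_c\ip v{w_c}^2$, which also holds when $\ip v{w_c}=0$. Hence $\Sigma_A\succeq\rho_cw_{c,A}w_{c,A}^\top$.

In part 1), $(1+\tau^{-2})\Sigma$ is therefore feasible, and we let $\tau\to\infty$. In part 2), $8\Sigma$ is feasible for the parameters $(k_c)_c$.
\end{proof}

\section{Proofs in Section~\ref{sec:opt}}\label{app:opt}

\subsection{The Factor $2-1/t$}

\begin{lemma}\label{lem:sample}
Let $\Sigma$ be feasible for Eq.~\eqref{eq:exact}. For every $c$ and every $v\in\R^d$ with $v_{o(c)}=0$,
\[
\sigma_c^2\ip v{w_c}^2\le\Big(1-\frac1{t_c}\Big)v^\top\Sigma v+\frac1{t_c}\Big(\sum_i\|\Sigma_i^{1/2}v_i\|\Big)^2 .
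\]
\end{lemma}

\begin{proof}
Let $p$ be a positive probability vector on $[n]\setminus\{o(c)\}$. Let $v^{(i)}$ agree with $v$ on the block of party $i$ and vanish elsewhere. Draw $i_1,\dots,i_{t_c}$ independently from $p$, and put
\[
V=\frac1{t_c}\sum_{j=1}^{t_c}\frac{v^{(i_j)}}{p_{i_j}} .
\]
Then $\Ex V=v$, and $V$ is always supported on a group in $\mathcal{A}_c$. Jensen's inequality and feasibility give
\begin{align*}
\sigma_c^2\ip v{w_c}^2&\le\sigma_c^2\,\Ex\ip V{w_c}^2\le\Ex\, V^\top\Sigma V\\
&=\Big(1-\frac1{t_c}\Big)v^\top\Sigma v+\frac1{t_c}\sum_{i\ne o(c)}\frac{v_i^\top\Sigma_iv_i}{p_i}.
\end{align*}
Take $p_i$ proportional to $\|\Sigma_i^{1/2}v_i\|+\eta$, and let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C$ and $D_i$ be as in the statement, and fix $c$. On tuples $u=(u_0,(u_i)_{i\ne o(c)})$ with $u_0\in\R^d$ and $u_i\in\R^{d_i}$, consider the dual pair of norms
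\begin{align*}
\|u\|_\diamond^2&=\|u_0\|^2+\frac1{t_c}\Big(\sum_{i\ne o(c)}\|u_i\|\Big)^2,\\
\|z\|_*^2&=\|z_0\|^2+t_c\max_{i\ne o(c)}\|z_i\|^2,
\end{align*}
where $i$ ranges over parties. For $v$ with $v_{o(c)}=0$, put $Tv=(C^{1/2}v,(D_i^{1/2}v_i)_{i\ne o(c)})$. Since $t_c\le t$, Lemma~\ref{lem:sample} gives $|\sigma_c\ip v{w_c}|\le\|Tv\|_\diamond$.

Thus $Tv\mapsto\sigma_c\ip v{w_c}$ is a well-defined linear functional of norm at most $1$ on the range of $T$. By the Hahn--Banach theorem, there is a $z$ with $\|z\|_*\le1$ such that $\sigma_c\ip v{w_c}=\ip z{Tv}$ for all these $v$. Comparing blocks,
\[
\sigma_cw_{c,i}=(C^{1/2}z_0)_i+D_i^{1/2}z_i\qquad(i\ne o(c)).
\]
Set $\alpha_c=\|z_0\|^2$ and $b_c=C^{1/2}z_0/\sigma_c$. For $i\ne o(c)$ we then have $e_{c,i}=D_i^{1/2}z_i/\sigma_c$ and $\|z_i\|^2\le(1-\alpha_c)/t_c$. The first matrix in Eq.~\eqref{eq:two} is the Gram matrix of $z_0/\sigma_c$ and the columns of $C^{1/2}$. The second is the analogous Gram matrix plus a nonnegative corner entry. So the point is feasible.

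Every $L\in\mathcal{L}$ is block diagonal, so $\tr(LD)=\tr(L\Sigma)$. Hence $\ell(C+D)=(2-1/t)\ell(\Sigma)$. The inequality $v^*\le v_2$ follows from Theorems~\ref{thm:priv} and~\ref{thm:exact}.

For tightness, let $H$ be a Hadamard matrix of order $m$, and let $W=(I\mid H/\sqrt t)$. Give each row to a separate party and all coordinates to an inactive party. Use $\sigma_c=1$, $t_c=t$ and the maximum error. The matrix $\Sigma=I$ is feasible, so $v^*\le1$ and $v_2\le2$.

Take an optimal point of Eq.~\eqref{eq:two}. If $c$ is the $i$-th column of $I$, then
\[
1\le\sqrt{\alpha_cC_{ii}}+\sqrt{(1-\alpha_c)D_i/t}\le\sqrt{C_{ii}+D_i/t}.
\]
Hence $v_2\ge1+(1-1/t)\max_iD_i$.

Now let $H/\sqrt t=B'+E'$ be the split of the remaining columns. Every column of $B'$ is $C^{1/2}$ times a vector of norm at most $1$, so $\gamma_2(B')\le\sqrt2$. The operator norm of $H$ is $\sqrt m$, and therefore
\[
\frac{m^2}{\sqrt t}=\ip H{B'}+\ip H{E'}\le\sqrt2\,m^{3/2}+m^2\max_i\sqrt{D_i/t}.
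\]
This gives $\max_i\sqrt{D_i}\ge1-\sqrt{2t/m}$. Thus $v_2\ge2-1/t-o(1)$ as $m\to\infty$.
\end{proof}

\subsection{Hardness}

\begin{lemma}\label{lem:trace}
Let $H$ be a $\pm1$ matrix with orthogonal rows, and let $s>0$. Suppose that $\Sigma\succeq s^2hh^\top$ for every column $h$ of $H$. Then $\tr(\Pi\Sigma)\ge s^2r^2$ for every orthogonal projection $\Pi$ of rank $r$.
\end{lemma}

\begin{proof}
Write $\Pi=O^\top O$, where $O$ has $r$ orthonormal rows, and let $S=O\Sigma O^\top$. Then $S\succeq s^2(Oh)(Oh)^\top$ for every column $h$, and the average of $(Oh)(Oh)^\top$ is the identity. So $S$ is invertible and $s^2(Oh)^\top S^{-1}(Oh)\le1$. Averaging gives $\tr S^{-1}\le s^{-2}$. Finally, $\tr S\cdot\tr S^{-1}\ge r^2$.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $G$ be the normalized adjacency matrix of a regular graph in which all sets of size $t\ge2$ have $\Phi\ge1-\eta$. If $|A|=t$ and $j\ge1$, then $\ip{\one_A}{G^j\one_A}\le t\sqrt{12\eta}$.
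\end{lemma}

\begin{proof}
The vector $f=G\one_A$ has entries in $[0,1]$ that sum to $t$. Let $T$ index its $t$ largest entries, and let $U=A\cup T$. A uniform $t$-subset $S$ of $U$ contains any given one or two vertices of $U$ with probability at least $1/6$. Also $\ip{\one_S}{G\one_S}\le\eta t$. Hence
\[
\ip{\one_T}f\le\ip{\one_U}{G\one_U}\le6\eta t .
\]
The entries of $f$ outside $T$ are therefore at most $6\eta$, and $\|f\|^2\le12\eta t$. Since $G$ is a contraction, $\ip{\one_A}{G^j\one_A}\le\sqrt t\,\|f\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In both reductions an inactive party owns all the data.

\emph{1) Maximum coverage.} Given sets $T_1,T_2,\dots$ of items and an integer $t$, let $k$ be the largest size of a union of $t$ of the sets. Approximating $k$ within a constant factor below $e/(e-1)$ is NP-hard~\cite{feige}. Assign to each item a distinct row of a Hadamard matrix. Party $i$ asks the rows of the items in $T_i$, and $\sigma_c=1$.

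Draw one independent $\N(0,k)$ variable per item, and add it to all copies of that item's query. A group sees at most $k$ distinct items, and $hh^\top\preceq kI$ for every sign vector $h$ of length at most $k$. So this covariance is feasible, and $v^*\le k$.

Conversely, take a group that covers $k$ items, and keep one copy of each. Lemma~\ref{lem:trace} shows that any feasible $\Sigma$ has trace at least $k^2$ on these $k$ coordinates. Hence $v^*=k$.

\emph{2) Small-set expansion.} Fix $r\ge2$ and $0<\eta<1/r$. Take a $\Delta$-regular instance, and let $t=\mu|V|$. We may assume $t\ge2$.

The active parties are the vertices. For every walk $\omega=(\omega_1,\dots,\omega_r)$ and every $l\in[r]$, give an output coordinate $(\omega,l)$ to party $\omega_l$. Every group of $t$ vertices holds exactly $k=tr\Delta^{r-1}$ output coordinates. The workload has two kinds of columns:
\begin{itemize}
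\item for each walk $\omega$, the indicator $\one_\omega$ of its $r$ coordinates, with $\sigma_c^2=1$;
\item the columns of a $\pm1$ matrix $H$ with orthogonal rows, one row per output coordinate, with $\sigma_c^2=1/k$.
\end{itemize}
Taking the rows of $H$ from a Hadamard matrix makes the instance polynomial in size.

Suppose first that some $A$ of size $t$ has $\Phi(A)\le\eta$. At each step, at most $\eta t\Delta^{r-1}$ walks pass from $A$ to its complement. So the number $q$ of walks contained in $A$ is at least $(1-r\eta)k/r$. Restrict a feasible $\Sigma$ to the $qr$ coordinates of these walks.

The first kind of column gives $\one_\omega^\top\Sigma\one_\omega\ge r^2$. The trace of $\Sigma$ on the span of the $q$ indicators is thus at least $qr$. By Lemma~\ref{lem:trace}, its trace on the orthogonal complement is at least $q^2(r-1)^2/k$. Dividing the total by $qr$ gives
\begin{equation}\label{eq:yes}
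v^*\ge1+(1-r\eta)(1-1/r)^2 .
\end{equation}

Suppose instead that all sets of size $t$ have $\Phi\ge1-\eta$. Define $\beta>0$ by $\beta^2=r\sqrt{12\eta}$, and put
\[
S=\beta I+\sum_\omega\one_\omega\one_\omega^\top .
\]
This matrix satisfies the constraints of the first kind. For the second kind it suffices to consider groups $A$ of size exactly $t$.

For $l\ne l'$, the number of walks with $\omega_l,\omega_{l'}\in A$ is $\Delta^{r-1}\ip{\one_A}{G^{|l-l'|}\one_A}$. By Lemma~\ref{lem:walk}, at most $\beta^2k$ coordinates of $A$ share their walk with another coordinate of $A$. The matrix $S_A$ is block diagonal over walks. Its blocks of order one equal $1+\beta$, and its other blocks dominate $\beta I$. For every column $h$ of $H$, it follows that
\[
h_A^\top S_A^{-1}h_A\le k+\beta^2k/\beta=(1+\beta)k .
\]
Hence $(1+\beta)S$ is feasible, and $v^*\le(1+\beta)^2$.

Choose $r$ large and then $\eta$ small. The ratio of Eq.~\eqref{eq:yes} to this upper bound can be made arbitrarily close to $2$.
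\end{proof}

\section{Proofs in Section~\ref{sec:eval}}\label{app:eval}

\subsection{The Closed Form and Its Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
Apply Theorem~\ref{thm:main} to an optimal $\Sigma$. The resulting split has $\gamma_2(B)\le\max_i\sqrt{C_{ii}}\le\sqrt{v^*}$ and $\sqrt t\,\|E\|_\infty\le\max_i\sqrt{D_i}=\sqrt{v^*}$. So $\kappa_t\le2\sqrt{v^*}$.

Conversely, let $B=FG$ be an optimal factorization, and put $g=\gamma_2(B)$ and $h=\sqrt t\,\|W-B\|_\infty$. Take $\alpha_c=\alpha=g/(g+h)$, $C=FF^\top/\alpha$ and $D_i=h^2/(1-\alpha)$. If $g$ or $h$ is zero, omit that layer. This point is feasible for Eq.~\eqref{eq:two}, and its error is at most $g(g+h)+h(g+h)=(g+h)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
1) The choice $B=J$ gives $\kappa_t\le2$. All entries of $W$ are at least $1/2$. A feasible diagonal $\Sigma$ must therefore satisfy $\sum_{i\in A}1/(4\Sigma_{ii})\le1$, so some variance is at least $t/4$.

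If the entire output is private, Theorem~\ref{thm:exact} with the largest threshold gives $\Sigma\succeq w_cw_c^\top$ for all $c$. The standard deviation is then at least $\gamma_2(W)$. For $H$ of order $m\ge t^2$, the trace norm bound gives $\gamma_2(H)\ge\sqrt m$, so $\gamma_2(W)\ge\sqrt t-1$.

2) Here $W_{ic}=1$ if $c\le i$, and $W_{ic}=0$ otherwise. Taking $B=0$ gives $\kappa_t\le\sqrt t$. Writing prefixes as unions of dyadic intervals gives $\kappa_t\le\gamma_2(W)=\mathcal{O}(\log N)$.

For the lower bound, note that $\kappa_t\ge1$, and that any $B$ with $\|W-B\|_\infty>1/4$ costs at least $\sqrt t/4$. For the other matrices $B$, let $U_{ic}=1/(i-c)$ off the diagonal and $U_{ii}=0$. Hilbert's inequality says that $U$ has operator norm at most $\pi$~\cite{mv}. Each row of $U$ has absolute sum at least $\ln N$. Off the diagonal, $2B-J$ has the sign of $U$ and magnitude at least $1/2$. Hence
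\[
\tfrac12N\ln N\le\ip U{2B-J}\le\pi N\,(2\gamma_2(B)+1),
\]
which completes the lower bound.

3) Choose $j_0\ge0$ with $2^{j_0k}\le t<2^{(j_0+1)k}$. Let $B^{(j)}$ evaluate each query at the center of the dyadic cube of side $2^{-j}$ that contains the point, and put $B^{(-1)}=0$. The matrix $B^{(j)}-B^{(j-1)}$ has at most $2^{jk}$ distinct columns, and its entries have magnitude at most $2^{-j}$. Its $\gamma_2$ norm is therefore at most $2^{j(k/2-1)}$. Also $\|W-B^{(j_0)}\|_\infty\le2^{-j_0}$. Summing over $j\le j_0$ gives $\kappa_t=\mathcal{O}(t^{1/2-1/k})$.

For the lower bound, take a grid of $2^{j_0k}$ points with spacing $2^{-j_0}$. The rows of a Hadamard matrix multiplied by $2^{-j_0-1}$ are $1$-Lipschitz on the grid, and they extend to admissible queries on the cube. One group can hold all of them. Lemma~\ref{lem:trace} gives $v^*\ge2^{-2j_0-2}\,2^{j_0k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bool}]
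The bound $\kappa(t)\le\sqrt t$ always holds. Call $\mathcal{W}$ \emph{approximable} if there is a $g$ such that each $W\in\mathcal{W}$ has a $B$ with $\|W-B\|_\infty\le1/3$ and $\gamma_2(B)\le g$. This is known to be equivalent to bounded public-coin communication complexity~\cite{ls,hhh}. If $\kappa(t_0)<\sqrt{t_0}/3$ for some $t_0$, then $\mathcal{W}$ is approximable with $g=\sqrt{t_0}/3$. It remains to show that approximability gives a power saving.

The matrix $B'=(3B+J)/5$ has entries in $[0,2/5]$ where $W$ is $0$, and in $[3/5,1]$ where $W$ is $1$. Apply the polynomial
\[
u\mapsto\sum_{j>r/2}\binom rj u^j(1-u)^{r-j}
\]
to each entry of $B'$. By Hoeffding's inequality, the result is entrywise within $e^{-r/50}$ of $W$. Its $\gamma_2$ norm is at most $(\gamma_2(B')+\gamma_2(J-B'))^r\le(2g+3)^r$. With $r=\lfloor\ln t/(4\ln(2g+3))\rfloor$ we obtain $\kappa(t)\le t^{1/4}+\sqrt t\,e^{-r/50}=\mathcal{O}(t^{1/2-\eta})$ for some $\eta>0$.
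\end{proof}

\subsection{A Bounded Number of Records}

\begin{lemma}\label{lem:dyadic}
Let $y\in[0,1]^{2^h}$. Choose one of the lengths $2,4,\dots,2^h$ uniformly, and then a uniform dyadic interval $I$ of that length. Let $\Delta_I$ be the mean of $y$ on the right half of $I$ minus its mean on the left half. Then $\Ex\Delta_I^2\le1/h$.
\end{lemma}

\begin{proof}
The means of $y$ over the successively smaller dyadic intervals containing a uniform index form a martingale. Its $h$ increments have the form $\pm\Delta_I/2$, and their second moments sum to at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:little}]
Any $t$ counts have $\ell_1$-sensitivity at most $t$ and $\ell_2$-sensitivity at most $\sqrt t$. The three mechanisms named after the theorem therefore give the upper bound.

A class of infinite Littlestone dimension contains thresholds of every size~\cite[Thm.~3]{almm}. That is, for every $N$ there are points, which we label $1,\dots,N$, and predicates $q_1,\dots,q_N$ such that $q_i(z)=1$ exactly when $z\le i$. We use only these. Put $\Lambda=\min\{t,\ln(1/\delta)\}\ge1$. We must show that $e_Q=\Omega(\min\{m,\sqrt{t\Lambda}/\epsilon\})$.

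If $t<1000$, change $k'=\min\{m,\lfloor1/\epsilon\rfloor\}$ records so that one count changes by $k'$. By Eq.~\eqref{eq:tv}, the two laws of its answer have total variation distance at most $0.51$. The two expected errors thus sum to at least $0.49k'$, which suffices.

From now on let $t\ge1000$, and set $a=1/100$, $u=\lfloor t/2\rfloor$,
\[
k=\min\{m,\lceil a\Lambda/\epsilon\rceil\},\quad
r=\min\{\lfloor m/k\rfloor,\lceil a\sqrt{t/\Lambda}\rceil\}.
\]
Then $r,k\ge1$ and $m\ge rk\ge\min\{m/2,a^2\sqrt{t\Lambda}/\epsilon\}$. Assume for a contradiction that, for every $N$, some private mechanism has error at most $rk/4$.

\emph{1) Homogenization.} For an $r$-subset $s$ of $[N-1]$, form a database in which the $l$-th block of $k$ parties holds the $l$-th smallest point of $s$, and the remaining parties hold $N$. For $i<N$, let $Y_i(s)$ be the answer to $q_i$, divided by $rk$ and clipped to $[0,1]$.

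Fix $\eta>0$ and an integer $h\ge1$. Color each set $\{s_0<\dots<s_r\}\subset[N-1]$ by the vector
\[
\big(\lfloor\eta^{-1}\,\Ex\, Y_{s_l}(\{s_0,\dots,s_r\}\setminus\{s_l\})\rfloor\big)_{l=0}^r .
\]
The number of colors does not depend on $N$. For large $N$, Ramsey's theorem gives a set $U$ of size $2^{h+1}+r$ and numbers $p_0,\dots,p_r$ with the following property. Whenever $s\subset U$, $i\in U\setminus s$, and exactly $l$ points of $s$ are below $i$,
\begin{equation}\label{eq:hom}
|\Ex\, Y_i(s)-p_l|\le\eta .
\end{equation}
Accuracy gives $p_0\le1/4+\eta$ and $p_r\ge3/4-\eta$. So some $l\in[r]$ satisfies
\begin{equation}\label{eq:jump}
p_l-p_{l-1}\ge(1/2-2\eta)/r .
\end{equation}

\emph{2) A random group.} Fix the $l-1$ smallest and the $r-l$ largest points of $U$. Among the other points of $U$, choose
\[
z_0<i_1<z_1<i_2<\dots<z_{2^h-1}<i_{2^h}.
\]
Let $s(z)$ consist of $z$ and the fixed points.

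Draw $I\subset[2^h]$ as in Lemma~\ref{lem:dyadic}. Let $z_I$ be the point $z_j$ for which $j$ is the last index in the left half of $I$. Independently draw $u$ uniform indices from each half of $I$. Let $T$ be the mean of $Y_{i_j}$ over the right sample minus its mean over the left sample. These choices are independent of the mechanism's randomness, and $T$ reads at most $t$ outputs.

Write $\Pr_1$ for the experiment with database $s(z_I)$, and $\Pr_0$ for the experiment with database $s(z_0)$. By Eq.~\eqref{eq:hom},
\begin{equation}\label{eq:mean}
\Ex_1T\ge p_l-p_{l-1}-2\eta .
\end{equation}

Under $\Pr_0$, the vector $(Y_{i_j})_j$ is independent of $I$, so Lemma~\ref{lem:dyadic} gives $\Pr_0[\Delta_I>\eta]\le1/(h\eta^2)$. Given this vector and $I$, the statistic $T$ has mean $\Delta_I$ and is a sum of $2u$ independent terms, each with range of length at most $1/u$. Hoeffding's inequality gives, for $\lambda\ge0$,
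\[
{\Pr}_0[T>\lambda+\eta]\le e^{-u\lambda^2}+1/(h\eta^2).
\]

\emph{3) Privacy.} The two databases differ in $k$ records. Apply group privacy for each fixed $I$ and each fixed sample, and then average. With $\delta'=ke^{k\epsilon}\delta$, this gives
\[
{\Pr}_1[T>\lambda+\eta]\le\min\{1,e^{k\epsilon-u\lambda^2}\}+\frac{e^{k\epsilon}}{h\eta^2}+\delta' .
\]
Since $T\le1$, integrating over $\lambda\in[0,1]$ yields
\[
\Ex_1T\le\eta+\frac{\sqrt{k\epsilon}+1}{\sqrt u}+\frac{e^{k\epsilon}}{h\eta^2}+\delta' .
\]
Combine this with Eqs.~\eqref{eq:jump} and~\eqref{eq:mean}. Let $h\to\infty$ and then $\eta\to0$. We obtain
\begin{equation}\label{eq:contra}
\frac12\le\frac{r(\sqrt{k\epsilon}+1)}{\sqrt u}+r\delta' .
\end{equation}

We have $u\ge t/3$, $k\epsilon\le a\Lambda+1$, $r\le a\sqrt{t/\Lambda}+1$ and $1\le\Lambda\le t$. The first term on the right is thus at most
\[
\sqrt6\,r\sqrt{\frac{a\Lambda+2}t}\le\sqrt6\Big(a\sqrt{a+2}+\sqrt{a+2/t}\Big)<0.31 .
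\]
The second term is at most $e\,m\,\delta^{1-a}\le e\,m\sqrt\delta<0.03$. This contradicts Eq.~\eqref{eq:contra}. Hence $e_Q\ge rk/4$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{liu} J. Liu, L. Zhang, C. Lv, T. Yu, N. M. Freris, and X.-Y. Li, ``TPMDP: Threshold personalized multi-party differential privacy via optimal Gaussian mechanism,'' arXiv:2305.11192, 2023.
\bibitem{bno} A. Beimel, K. Nissim, and E. Omri, ``Distributed private data analysis: Simultaneously solving how and what,'' in \emph{CRYPTO}, 2008.
\bibitem{li} C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor, ``Optimizing linear counting queries under differential privacy,'' in \emph{PODS}, 2010.
\bibitem{ntz} A. Nikolov, K. Talwar, and L. Zhang, ``The geometry of differential privacy: The sparse and approximate cases,'' in \emph{STOC}, 2013.
\bibitem{enu} A. Edmonds, A. Nikolov, and J. Ullman, ``The power of factorization mechanisms in local and central differential privacy,'' in \emph{STOC}, 2020.
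\bibitem{bw} B. Balle and Y.-X. Wang, ``Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising,'' in \emph{ICML}, 2018.
\bibitem{dr} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol. 9, 2014.
\bibitem{drs} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' \emph{J. R. Stat. Soc. B}, vol. 84, 2022.
\bibitem{kpru} M. Kearns, M. Pai, A. Roth, and J. Ullman, ``Mechanism design in large games: Incentives and privacy,'' in \emph{ITCS}, 2014.
\bibitem{kmrr} S. Kannan, J. Morgenstern, R. Rogers, and A. Roth, ``Private Pareto optimal exchange,'' in \emph{EC}, 2015.
\bibitem{gol} O. Goldreich, \emph{Foundations of Cryptography, Vol. 2}. Cambridge Univ. Press, 2004.
\bibitem{rs} P. Raghavendra and D. Steurer, ``Graph expansion and the unique games conjecture,'' in \emph{STOC}, 2010.
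\bibitem{nt} A. Nikolov and H. Tang, ``General Gaussian noise mechanisms and their optimality for unbiased mean estimation,'' arXiv:2301.13850, 2023.
\bibitem{ggkm} B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi, ``Sample-efficient proper PAC learning with approximate differential privacy,'' in \emph{STOC}, 2021; arXiv:2012.03893.
\bibitem{hsu} J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, ``Private matchings and allocations,'' in \emph{STOC}, 2014.
\bibitem{pujol} D. Pujol, Y. Wu, B. Fain, and A. Machanavajjhala, ``Budget sharing for multi-analyst differential privacy,'' \emph{Proc. VLDB Endow.}, vol. 14, 2021.
\bibitem{zh} S. Zhang and X. He, ``DProvDB: Differentially private query processing with multi-analyst provenance,'' \emph{Proc. ACM Manag. Data}, vol. 1, 2023.
\bibitem{wang} S. Wang et al., ``Multi-tier differential private query release,'' arXiv:2606.15543, 2026.
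\bibitem{burnat} F. A. D. Burnat, ``Auditing privacy in multi-tenant RAG under account collusion,'' arXiv:2605.19847, 2026.
\bibitem{hru} J. Hsu, A. Roth, and J. Ullman, ``Differential privacy for the analyst via private equilibrium computation,'' in \emph{STOC}, 2013.
\bibitem{ntu} A. Nikolov, H. Tang, and J. Ullman, ``Online matrix factorization, online private query release, and online discrepancy minimization,'' arXiv:2605.08358, 2026.
\bibitem{ls} N. Linial and A. Shraibman, ``Lower bounds in communication complexity based on factorization norms,'' \emph{Random Struct. Algorithms}, vol. 34, 2009.
\bibitem{gl} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
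\bibitem{oli} R. I. Oliveira, ``The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties,'' arXiv:1312.2903, 2013.
\bibitem{nw} A. Natarajan and Y. Wu, ``Computational complexity of certifying restricted isometry property,'' in \emph{APPROX/RANDOM}, 2014.
\bibitem{almm} N. Alon, R. Livni, M. Malliaris, and S. Moran, ``Private PAC learning implies finite Littlestone dimension,'' in \emph{STOC}, 2019; arXiv:1806.00949.
\bibitem{drucker} A. Drucker, ``High-confidence predictions under adversarial uncertainty,'' \emph{ACM Trans. Comput. Theory}, vol. 5, 2013.
\bibitem{su} T. Steinke and J. Ullman, ``Between pure and approximate differential privacy,'' \emph{J. Privacy and Confidentiality}, vol. 7, 2016.
\bibitem{bnsv} M. Bun, K. Nissim, U. Stemmer, and S. Vadhan, ``Differentially private release and learning of threshold functions,'' in \emph{FOCS}, 2015.
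\bibitem{feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{mv} H. L. Montgomery and R. C. Vaughan, ``Hilbert's inequality,'' \emph{J. London Math. Soc.}, vol. 8, 1974.
\bibitem{hhh} L. Hambardzumyan, H. Hatami, and P. Hatami, ``Dimension-free bounds and structural results in communication complexity,'' \emph{Israel J. Math.}, vol. 253, 2023.
\end{thebibliography}

\end{document}
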